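\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Critical Smoothing of ADMM for Sparse-Penalized Quantile Regression under Gaussian Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smoothing ADMM algorithm SIAD fits quantile regression with the MCP or SCAD penalty by updating one coefficient at a time, while the product $\beta$ of its smoothing and penalty parameters stays fixed. Existing analyses need $\beta$ to be bounded away from zero. This paper asks how much smoothing is needed on typical data. For a Gaussian design with $n$ samples and $s$ active features, we study the critical level $\beta_c$ above which the iteration is locally stable at the oracle estimator. For independent features, no smoothing is needed when $s\ll n^{2/3}$, whereas $\beta_c=(1+o(1))\log(s^{3/2}/n)/(16n)$ when $s\gg n^{2/3}$. For correlated features, smoothing is needed as soon as $s\to\infty$, however large $n$ is. Whenever $\beta_c>0$, the conventional ADMM with coordinate updates almost surely fails to converge to the oracle estimator from any fixed starting point. The instability comes from nearly coincident singular values associated with the interpolated observations.
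\end{abstract}

\section{Introduction}

Quantile regression describes a response through its conditional quantiles, and it remains reliable under heavy-tailed noise \cite{kb}. When few predictors matter, it is often combined with the smoothly clipped absolute deviation (SCAD) \cite{scad} or the minimax concave penalty (MCP) \cite{mcp}. These penalties leave large coefficients unshrunk. As a result, the \emph{oracle estimator}, the unpenalized fit on the true support, is typically a local minimizer \cite{wwl}.

Early solvers nest one iteration inside another \cite{peng,gu}. Mirzaeifard, Venkategowda, Gogineni and Werner \cite{siad} proposed a single-loop alternating direction method of multipliers (ADMM), called SIAD. It treats each coefficient as a block, uses an increasing penalty parameter $\sigma$, and smooths the check loss over a width $\mu=\beta/\sigma$. Their analysis assumes $\beta\ge\sqrt3$, and their simulations show the unsmoothed method fluctuating on a correlated design.

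A constant lower bound on $\beta$ is the usual requirement that the penalty dominate the Lipschitz constant of a gradient \cite{hong,wyz,tp}. The same proportional coupling appears in the complexity analysis of Yuan \cite{yuan}. Recent work proves whole-sequence convergence for other variable-smoothing methods \cite{tao,xlp}, but does not ask whether smoothing is necessary. On the negative side, multi-block ADMM can fail on specially constructed problems \cite{chyy}, even when the last constraint block is the identity \cite{xw}. For random square linear systems, Sun, Luo and Ye \cite{sly} observed frequent divergence under several distributions, with Gaussian data as a notable exception. We know of no earlier result that determines the smoothing needed on random regression data.

This work answers that question for local convergence to the oracle estimator. The contributions are as follows, with $n$ samples and $s$ active features.
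\begin{itemize}
\item We derive an exact critical level $\beta_c$ for each data set. Above it, the leading error of SIAD is proportional to $\beta$, so excess smoothing costs accuracy (Lemma~\ref{L:crit}).
\item For independent Gaussian features, smoothing becomes necessary at $s\asymp n^{2/3}$. Beyond that point $\beta_c\sim\log(s^{3/2}/n)/(16n)$. This value does not depend on the quantile level, the penalty or the noise law (Theorem~\ref{T:ind}).
\item For correlated features, $0<\beta_c\le C\sqrt{s/n}$ with high probability as soon as $s\to\infty$ (Theorem~\ref{T:cor}).
\item When $\beta_c>0$, the unsmoothed method with a constant penalty almost surely does not converge to the oracle estimator (Theorem~\ref{T:fail}).
\end{itemize}

Local linearization of two-block ADMM, and the role of principal angles in it, are known \cite{boley,lfp}. So are the complex eigenvalues of weakly asymmetric real matrices \cite{efetov} and the small-gap law of the Gaussian orthogonal ensemble \cite{ftw}. Those results do not apply directly here, because the optimizer itself selects the relevant matrix. To handle this we use a loop equation, as in \cite{joh}, and a one-dimensional version of the averaging idea in \cite{thoma}.

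Section~\ref{S:pre} collects the preliminaries. Section~\ref{S:crit} defines the critical level, Section~\ref{S:proof} proves the thresholds, and Section~\ref{S:con} concludes.

\noindent\textit{\textbf{Mathematical Notations}}: The norm $\|\cdot\|$ is Euclidean or spectral. The $p$-th column of $X$ is $X_p$, and $E_{JJ'}$ is a submatrix of $E$. Limits are taken as $s\to\infty$, and ``whp'' means with probability tending to one. Positive constants $c,C$ may change between lines. They may depend on the constants of the model and on fixed small parameters $\eta,\delta$, but not on $n,s,P$.

\section{Preliminaries}\label{S:pre}

\subsection{Sparse Quantile Regression Framework}
Let $X\in\mathbb R^{n\times P}$ and $y\in\mathbb R^n$. Fix $\tau\in(0,1)$ and put $\rho_\tau(z)=\frac12|z|+(\tau-\frac12)z$. The problem is
\begin{equation}\label{prob}
\min_{w,z}\ \sum_{i=1}^n\rho_\tau(z_i)+n\sum_{p=1}^Pg_{\lambda,\gamma}(w_p)
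\quad\text{subject to}\quad z+Xw=y,
\end{equation}
where $g_{\lambda,\gamma}$ is MCP or SCAD. Both are piecewise quadratic, have subdifferential $[-\lambda,\lambda]$ at zero, and are constant for $|w_p|\ge\gamma\lambda$. They become convex after adding $\varrho w_p^2/2$, with $\varrho=1/\gamma$ and $\varrho=1/(\gamma-1)$ respectively.

\subsection{Smoothing Multi-Block ADMM}
Let $f(z,\mu)=z^2/(2\mu)+\mu/2$ for $|z|<\mu$, and $f(z,\mu)=|z|$ otherwise. Define
\[
\mathcal L_{\sigma,\mu}=\sum_i\Big(\tfrac12f(z_i,\mu)+(\tau-\tfrac12)z_i\Big)+n\sum_pg_{\lambda,\gamma}(w_p)
+\Psi^\T(z+Xw-y)+\frac\sigma2\|z+Xw-y\|^2 .
\]
Iteration $k$ of SIAD \cite{siad} sets $\sigma_k=c_0\sqrt k$ and $\mu_k=\beta/\sigma_k$. It minimizes $\mathcal L_{\sigma_k,\mu_k}$ over $w_1,\dots,w_P,z$ in turn, and then adds $\sigma_k(z+Xw-y)$ to $\Psi$. We allow $\beta=0$, which means no smoothing. \emph{Conventional ADMM} is the same iteration with $\beta=0$ and constant $\sigma$.

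\subsection{Data Model and Oracle Estimator}
Let $y=Xw^*+\epsilon$, where $w^*$ has support $S$ of size $s$. We assume the following throughout.
\begin{itemize}
\item The rows of $X$ are i.i.d.\ $\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ has unit diagonal.
\item The noise is i.i.d., independent of $X$, and has a fixed density $\varphi$ such that $\log\varphi(u)+\alpha_0u^2$ is Lipschitz for some $\alpha_0\ge0$. This covers Gaussian, Laplace, logistic, Student and Cauchy noise.
\item $s\to\infty$ and $n\ge s^{1+\kappa_0}$ for a fixed $\kappa_0>0$.
\item $\lambda\ge2\sqrt{(\log P)/n}$ and $\min_{p\in S}|w_p^*|>\gamma\lambda+\sqrt{(s\log n)/n}$.
\end{itemize}
We consider two cases. The features are \emph{independent} if $\Sigma_{SS}=\Id$. They are \emph{correlated} if $\Sigma_{SS}\succeq c\,\Id$, its absolute row sums are at most $C$, and $\|\Sigma_{SS}-\Id\|_F^2\ge cs$. An example is the covariance $0.5^{|p-q|}$ used in \cite{siad}, with a consecutive support.

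Let $G$ be the $n\times s$ matrix of active columns, and let $G_I$ denote its rows in a set $I$. The oracle estimator $\hat w$ minimizes the check loss over vectors supported on $S$. Put $\hat z=y-X\hat w$. Its multiplier $\hat\Psi$ satisfies $-\hat\Psi_i\in\partial\rho_\tau(\hat z_i)$ and $G^\T\hat\Psi=0$. The next lemma is of a standard kind \cite{kb,wwl}.

\begin{lemma}[Oracle Property]\label{L:or}
Almost surely $\hat w$ is unique, the set $I=\{i:\hat z_i=0\}$ has $s$ elements, and $G_I$ is invertible. Whp $\|\hat w-w^*\|\le\sqrt{(s\log n)/n}$ and
\begin{equation}\label{reg}
-\hat\Psi_I\in(\tau-1,\tau)^s,\qquad |\hat w_p|>\gamma\lambda\ \ (p\in S),\qquad |X_p^\T\hat\Psi|<n\lambda\ \ (p\notin S).
\end{equation}
In particular, $(\hat w,\hat z,\hat\Psi)$ is then a KKT point of \eqref{prob}.
\end{lemma}
\begin{proof}
For any set $I$ of size $s$, put $B=G_{I^c}G_I^{-1}$. The fit that interpolates $I$ has residual $z=\epsilon_{I^c}-B\epsilon_I$ on $I^c$. Let $\psi(z)_i=\tau-1\{z_i<0\}$. Almost surely, for every $I$, no entry of $z$ is zero and no entry of $-B^\T\psi(z)$ equals $\tau$ or $\tau-1$. The linear program therefore has a unique solution, whose set $I$ is characterized by
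\begin{equation}\label{basis}
-B^\T\psi(z)\in(\tau-1,\tau)^s .
\end{equation}

Let $\ell(v)=\sum_i[\rho_\tau(\epsilon_i-(Gv)_i)-\rho_\tau(\epsilon_i)]$. Since $Gv$ is symmetric,
$\E\ell(v)=\frac n2\E(|(Gv)_1|-|\epsilon_1|)_+\ge cn\|v\|^2$ for $\|v\|\le1$. Symmetrization and contraction \cite{ver} give $\E\sup_{\|v\|\le r}|\ell-\E\ell|\le Cr\sqrt{ns}$. By convexity and Markov's inequality, $\Pr(\|\hat w-w^*\|>r)\le C\sqrt{s/n}/r$ for $r\le1$. This proves the error bound and the second condition in \eqref{reg}.

For $p\notin S$, condition on $(G,\epsilon)$. Because $G^\T\hat\Psi=0$, the variable $X_p^\T\hat\Psi$ is centered Gaussian with variance at most $n$. A union bound gives the third condition.
\end{proof}

\subsection{Standard Random Matrix Facts}
A \emph{frame} is a matrix with orthonormal columns. We use three facts.
\begin{enumerate}
\item[(F1)] The singular values of an $m\times s$ standard Gaussian matrix, $m\ge s$, lie within $\sqrt s+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$ \cite{ds}.
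\item[(F2)] An $L$-Lipschitz function of a uniform point on the unit sphere of $\mathbb R^s$, or on $SO(s)$, deviates from its mean by more than $x$ with probability at most $2e^{-csx^2/L^2}$ \cite{ver}.
\item[(F3)] For $s\le m\le n-s$, the singular values $t_1<\dots<t_s$ of $m$ fixed rows of a uniform $n\times s$ frame have density proportional to $\prod_{i<l}(t_l^2-t_i^2)\prod_it_i^{m-s}(1-t_i^2)^{(n-m-s-1)/2}$ \cite{muir}.
\end{enumerate}

\section{Critical Smoothing for Sparse-Penalized Quantile Regression}\label{S:crit}

Let $W=G^\T G$ and $W_I=G_I^\T G_I$. Let $T$ be the lower triangular part of $W$, including the diagonal. For $\zeta=\zeta_1+\mathrm i\zeta_2$, define
\begin{equation}\label{H}
H_\beta(\zeta)=(1+2\beta\zeta_1)^2\Big(\zeta_1-\frac{3}{4(1+\beta)}\Big)-(1-\beta-4\beta^2\zeta_1)\,\zeta_2^2 .
\end{equation}
We follow SIAD through the scaled state
\[
e_k=\big(\sigma_k(w^{(k)}-\hat w),\ \sigma_k(z^{(k)}-\hat z),\ \Psi^{(k)}-\hat\Psi\big).
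\]
Let $\bar w$ be supported on $S$, with $G_I\bar w_S=\hat\Psi_I+(\tau-\frac12)\mathbf 1$. Put $e^\star=(2\beta\bar w,-2\beta X\bar w,0)$.

\begin{lemma}[Stability Criterion]\label{L:crit}
Assume \eqref{reg}, and assume that every eigenvalue $\zeta$ of $W_I^{-1}T$ has $\zeta_1>3/4$. There is a neighborhood $\mathcal B$ of $e^\star$ such that the following hold for all large $k$.
\begin{enumerate}
\item[(a)] If $H_\beta(\zeta)>0$ for every eigenvalue, then $e_k\in\mathcal B$ implies $e_l\to e^\star$ as $l\to\infty$. Thus $\Psi^{(l)}\to\hat\Psi$ and $w^{(l)}=\hat w+(2\beta\bar w+o(1))/\sigma_l$.
\item[(b)] If $H_\beta(\zeta)<0$ for some eigenvalue, then the states $e_k$ whose orbits remain in $\mathcal B$ lie in a proper affine subspace.
\end{enumerate}
\end{lemma}
\begin{proof}
Multiply the first two components of $e_k$ by $\sigma_{k+1}/\sigma_k$ and call the result $(\tilde w,\tilde z,\tilde\Psi)$. For large $k$ all subproblems are strictly convex. By \eqref{reg}, their optimality conditions near $e^\star$, together with the dual update, read
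\begin{gather*}
\tilde w_p^+=0\quad(p\notin S),\qquad
X_p^\T\Big(\tilde\Psi+\tilde z+\sum_{q\le p}X_q\tilde w_q^++\sum_{q>p}X_q\tilde w_q\Big)=0\quad(p\in S),\\
\tilde\Psi^+_{I^c}=0,\qquad
\tilde z_I^+=-2\beta(\tilde\Psi_I^++G_I\bar w_S),\qquad
\tilde\Psi^+=\tilde\Psi+\tilde z^++X\tilde w^+ .
\end{gather*}
These equations define an affine map that does not depend on $k$ and fixes $e^\star$. Two applications of its linear part lead into an invariant subspace parametrized by $v=\tilde w_S$ and $u=\tilde\Psi_I$. On that subspace,
\begin{equation}\label{lin}
T(v^+-v)=-G_I^\T\big(G_Iv+(1-2\beta)u\big),\qquad (1+2\beta)u^+=u+G_Iv^+ .
\end{equation}
Up to a constant, the characteristic polynomial of \eqref{lin} is
$\det[(\kappa-1)((1+2\beta)\kappa-1)T+(2\kappa-1)W_I]$.

The substitution $\kappa=(\xi+1)/(\xi-1)$ turns $|\kappa|<1$ into $\operatorname{Re}\xi<0$. Each eigenvalue $\zeta$ then contributes the roots $\xi_1,\xi_2$ of
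\[
\xi^2+(2+4\beta\zeta)\xi+4(1+\beta)\zeta-3 .
\]
Their sum has negative real part, and expansion gives
\[
\operatorname{Re}\xi_1\,\operatorname{Re}\xi_2\,|\xi_1+\bar\xi_2|^2=16(1+\beta)H_\beta(\zeta).
\]
So the spectral radius is below one in case (a) and above one in case (b).

Now use $\sigma_{k+1}/\sigma_k\to1$. In case (a), the recursion is a contraction in a suitable norm, with a vanishing forcing term. In case (b), the difference of two orbits in $\mathcal B$ obeys a linear recursion. For large $k$ this recursion preserves and expands a cone around the unstable spectral subspace, so its bounded solutions form a proper subspace.
\end{proof}

For $\zeta_1>3/4$, the function $H_\beta(\zeta)$ is strictly increasing in $\beta$ and eventually positive. A single number therefore separates the two cases.

\begin{definition}
The \emph{critical smoothing level} is
\[
\beta_c=\inf\{\beta\ge0:\ H_\beta(\zeta)>0\text{ for every eigenvalue $\zeta$ of }W_I^{-1}T\}.
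\]
Case (a), which we call \emph{stable}, holds for $\beta>\beta_c$. Case (b) holds for $0\le\beta<\beta_c$.
\end{definition}

Without smoothing, the stable region is the inside of the parabola $\zeta_1=\frac34+\zeta_2^2$. Under the hypotheses of Lemma~\ref{L:crit}, only non-real eigenvalues can lie outside it.

\section{Proof of the Smoothing Thresholds}\label{S:proof}

We first write $W_I^{-1}T$ in terms of a diagonal matrix and an independent random perturbation. We then count close pairs of diagonal entries and show that these pairs govern the instability. Throughout,
\[
\nu=\sqrt{ns},\qquad R=16\sqrt{s/n},\qquad N=s^{3/2}/n,
\]
and $\eta$ is fixed with $0<\eta\le\min\{\kappa_0/8,1/40\}$.

Let $t_1<\dots<t_s$ be the singular values of $G_IW^{-1/2}$, and let $\Lambda=\diag(t_i^2)$. Define
\[
A=W^{-1/2}TW^{-1/2},\quad \alpha=\frac{\tr A}{s},\quad E_0=\frac A\alpha-\Id,\quad K_0=\frac{E_0-E_0^\T}{2},\quad \theta=\frac{\|K_0\|_F}{s}.
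\]

\begin{lemma}[Decoupling Property]\label{L:dec}
There is a Haar orthogonal matrix $O$ such that $W$, $O$ and $t$ are independent and, with $E=O^\T E_0O$, the eigenvalues of $W_I^{-1}T$ are $\zeta=\alpha\omega$, where
\begin{equation}\label{pencil}
\det(\omega\Lambda-\Id-E)=0 .
\end{equation}
Whp $\alpha\asymp1$ and $\|E_0\|\le C\theta\sqrt s$, and every eigenvalue satisfies $\zeta_1\ge1/(2t_s^2)$ and $|\zeta_2|\le C\zeta_1$. For independent features, whp $\alpha=1+o(1)$ and $\theta=(1+o(1))/(2\sqrt n)$. For correlated features, whp $\theta\asymp s^{-1/2}$.
\end{lemma}
\begin{proof}
The frame $GW^{-1/2}$ is uniform and independent of $(W,\epsilon)$. The set $I$ depends only on its span and on $\epsilon$. Multiplying the frame on the right by an orthogonal matrix preserves its law, $I$ and $t$. Hence $W^{-1/2}W_IW^{-1/2}=O\Lambda O^\T$ with $O$ as stated, once its columns are given random signs. This gives \eqref{pencil}.

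For unit vectors $u,v$, the number $u^\T Tv$ is a sum of $n$ independent Gaussian quadratic forms whose matrices have bounded Frobenius norm. The Hanson--Wright inequality and a net \cite{ver} give $\|T-\E T\|\le C\sqrt{ns}$ whp. The same bound follows for $W$. Thus $\|A\|\le C$. Also $A+A^\T\succeq\Id$, because $T+T^\T\succeq W$. These two facts bound $\alpha$. They also bound $\zeta$, since $\zeta\,v^*\Lambda v=v^*O^\T AOv$ for a null vector $v$ in \eqref{pencil}.

Finally, $\|T-T^\T\|_F^2=\sum_{p\ne q}W_{pq}^2$. For correlated features this is of order $n^2s$. For independent features it has mean $ns(s-1)$ and variance $O(n^2s^2)$, and in addition $\|A-\Id\|\le C\sqrt{s/n}$. The remaining claims follow.
\end{proof}

Fact (F3) does not give the law of $t$, because $I$ depends on the data. The next lemma shows that the selection acts like two additional rows, up to a slowly varying weight.

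\begin{lemma}[Selection Property]\label{L:sel}
Let $n'=n-2s-3$. Up to $o(1)$ in total variation, the law of $t$ is a mixture of densities
\begin{equation}\label{pi}
\pi(t)\propto e^{q(t)}\prod_{i<l}(t_l^2-t_i^2)\prod_it_i^2(1-t_i^2)^{n'/2},\qquad 0<t_1<\dots<t_s<R,
\end{equation}
with $|q(t)-q(t')|\le(\nu/\log s)\|t-t'\|_\infty$. Uniformly over these densities, $t_s\le R/2$ whp.
\end{lemma}
\begin{proof}
By exchangeability, we may fix $I$ and condition on \eqref{basis}. Let $\Delta=\diag(t_i/\sqrt{1-t_i^2})$. Before conditioning, $B=U\Delta^{-1}V^\T$, where $U$ is a uniform $(n-s)\times s$ frame, $V$ is Haar, and $t$ has the law (F3) with $m=s$. These three are independent of each other and of $\epsilon$.

We make two changes of variables. First replace $\epsilon$ by $(a,z)$, where
\[
\epsilon_I=V\Delta a,\qquad \epsilon_{I^c}=z+Ua .
\]
Here $z$ is the residual in \eqref{basis}, and the Jacobian is $\det\Delta$. Next fix $z$, let $\bar\psi=\psi(z)/\|\psi(z)\|$, and write
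\[
U=\bar\psi u^\T+U'(\Id-uu^\T)^{1/2},\qquad u=U^\T\bar\psi .
\]
Under the uniform measure, $u$ has density proportional to $(1-\|u\|^2)_+^{(n-2s-2)/2}$, and $U'$ is an independent uniform frame in $\bar\psi^\perp$. Substitute $u=\Delta b$, again with Jacobian $\det\Delta$.

Now $B^\T\psi(z)=\|\psi(z)\|Vb$, so \eqref{basis} depends only on $\Theta=(z,a,b,U',V)$. Given $\Theta$, the two Jacobians show that $t$ has the density \eqref{pi}, without the restriction $t_s<R$, and with
\[
e^{q(t)}=(1-\|\Delta b\|^2)_+^{(n-2s-2)/2}\prod_{i=1}^n\varphi\big(\epsilon_i(t,\Theta)\big).
\]

Condition \eqref{basis} gives $\|b\|\le C\sqrt{s/n}$. By Lemma~\ref{L:or}, whp $\|a\|=\|G_{I^c}(\hat w-w^*)_S\|\le\sqrt s\log n$ and $\alpha_0\|z\|\le C\sqrt n$. We keep only such $\Theta$. By (F1) and a union bound over all sets $I$, whp $t_s\le R_1:=\sqrt{s/n}\log n$. We condition on this event too.

Change $t$ by $d$ in the maximum norm within this range. Then $\epsilon_I$ moves by at most $Cd\|a\|$, and $\epsilon_{I^c}$ moves by at most $Cd\|a\|\|b\|$. Throughout, $\|\epsilon_I\|\le\sqrt s$ and $\alpha_0\|\epsilon_{I^c}\|\le C\sqrt n$. Hence $q$ changes by at most
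\[
Cd\big(nR_1\|b\|^2+\sqrt s\,\|a\|+\sqrt n\,\|a\|\|b\|\big)\le Cd\,s\log n\le d\,\nu/\log s .
\]
In particular, the oscillation of $q$ is at most $CR_1s\log n=o(s)$. When $q=0$, the law is (F3) with $m=s+2$, and (F1) gives $\Pr(t_s>R/2)\le Ce^{-cs}$. With the weight $e^q$, this probability is at most $Ce^{o(s)-cs}$. We may therefore truncate at $R$.
\end{proof}

By Lemmas~\ref{L:or}, \ref{L:dec} and \ref{L:sel}, the hypotheses of Lemma~\ref{L:crit} hold whp, and $\zeta_1\ge cn/s$. Until Theorem~\ref{T:fail}, we fix a matrix $W$ as in Lemma~\ref{L:dec} and a density \eqref{pi}. All estimates are uniform in both. We call the $t_i$ \emph{points}, and first show that their mean spacing near zero is of order $1/\nu$.

\begin{lemma}[Density Property]\label{L:den}
Let $Y(h)=\sum_ih^2/(t_i^2+h^2)$. Then $\E Y(h)\le C\nu h$ for $1/\nu\le h\le R$. If $\nu h\to\infty$ and $h/R\to0$, then for fixed $\delta>0$ the interval $[h,(1+\delta)h]$ whp contains at least $c\nu h$ points.
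\end{lemma}
\begin{proof}
Let $b=1/(R^2+h^2)$ and $v_i=t_i/(t_i^2+h^2)-bt_i$. Put $\mathcal D=\sum_i(\partial_iv_i+v_i\partial_i\log\pi)$. The field $v_s$ vanishes at $t_s=R$, and $\pi$ vanishes on the other walls. Integration by parts therefore gives
\begin{equation}\label{ibp}
\E[\phi\,\mathcal D]=-\E\sum_iv_i\partial_i\phi .
\end{equation}
The factor $t_l^2-t_i^2$ contributes $2h^2/((t_i^2+h^2)(t_l^2+h^2))-2b$ to $\mathcal D$. Summing all contributions,
\[
\mathcal D=\frac{Y^2}{h^2}-bs^2-n'\sum_i\frac{t_iv_i}{1-t_i^2}+O\Big(\frac Y{h^2}+bs+\frac\nu h\Big),\qquad 0\le t_iv_i\le1 .
\]
Write $\tilde Y=Y/(\nu h)$. Taking $\phi=1$ gives $\E\tilde Y^2\le C+C\E\tilde Y$. Hence $\E\tilde Y^2\le C$, which proves the first claim.

Under the hypotheses of the second claim,
\[
\mathcal D/\nu^2=\tilde Y^2-Z+o(1)(1+\tilde Y),\qquad
Z=\frac1{256}+\frac1s\sum_i\Big(1-\frac{t_i^2}{R^2}\Big)\in\Big[\frac1{256},2\Big].
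\]
Take $\phi=\tilde Y-\sqrt Z$. Then $|\sum_iv_i\partial_i\phi|\le C\tilde Y/h^2+C/R^2=o(\nu^2)(1+\tilde Y)$. So \eqref{ibp} yields $\E[(\tilde Y-\sqrt Z)^2(\tilde Y+\sqrt Z)]\to0$.

The variable $Z$ does not depend on $h$. Applying the last limit to $ah$, we see that the measure $m=(\nu h\sqrt Z)^{-1}\sum_i\delta_{t_i/h}$ satisfies $\int(u^2+a^2)^{-1}dm(u)\to1/a$ in probability for every $a>0$. By the continuity theorem for Stieltjes transforms, $m$ converges vaguely in probability to $(2/\pi)\,du$ on $[0,\infty)$. This proves the second claim.
\end{proof}

The next estimate controls the points on scales below the mean spacing. Put $t_0=0$ and, for $1\le i\le s$,
\[
\Pi_i=\prod_{0\le l\le s,\ l\ne i}\Big(1+\frac1{\nu^2(t_i-t_l)^2}\Big)^{1/2}.
\]

\begin{lemma}[Repulsion Property]\label{L:rep}
For $1/\nu\le h\le R/2$, we have $\E\sum_{i:\,t_i\le h}\Pi_i\le Cs^{Ch/R}\,\nu h$.
\end{lemma}
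\begin{proof}
Label the points at random and write $t_i=R|\sin\vartheta_i|$, with $\vartheta_i\in\mathbb R/\pi\mathbb Z$ of random sign. The angles have density
\[
\tilde\pi\propto e^{-\mathcal U}\prod_{i<l}|\sin(\vartheta_i-\vartheta_l)\sin(\vartheta_i+\vartheta_l)|\prod_i\sin^2\vartheta_i\,|\cos\vartheta_i|,
\]
where $\mathcal U=-q-\frac{n'}2\sum_i\log(1-t_i^2)$.

Let $\chi\in[-\pi/2,\pi/2]$ be a Cauchy variable of scale $1/s$, reduced modulo $\pi$. Let $\vartheta'$ be obtained by adding $\chi$ to $\vartheta_i$. The Poisson formula gives
\[
\E_\chi\log|\sin(a+\chi)|=\tfrac12\log\big(\sin^2a+\sinh^2(1/s)\big)-1/s .
\]
Apply this to the $2s+1$ trigonometric factors that contain $\vartheta_i$. If $t_i\le R/2$, then for each $l\ne i$, including $l=0$, one corresponding factor is at most $3|t_i-t_l|/R$. Since $R/s=16/\nu$, the logarithms of these factors gain at least $\log\Pi_i-3$ in total, on average.

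The density of $\chi$ is at most $C\min\{s,1/(s\chi^2)\}$. Hence $\E|\chi|\le C(\log s)/s$ and $\E\chi^2\le C/s$. It follows that
\[
\E_\chi|\mathcal U(\vartheta')-\mathcal U(\vartheta)|
\le C\,\E_\chi\Big[nR|\chi|(t_i+R|\chi|)+\frac{\nu R|\chi|}{\log s}\Big]\le C+C\frac{t_i}R\log s .
\]
By Jensen's inequality, $\E_\chi\tilde\pi(\vartheta')\ge c\,s^{-Ch/R}\,\Pi_i\,\tilde\pi(\vartheta)$ on $\{t_i\le h\}$. Integrating over this set gives
\[
\E[\Pi_i\,1\{t_i\le h\}]\le Cs^{Ch/R}\Pr\big(R|\sin(\vartheta_i-\chi)|\le h\big).
\]
Given $\vartheta$ with $t_i\ge2h$, the last probability is at most $Ch/(\nu t_i^2)$. So it is always at most $Ch^2/(t_i^2+h^2)$. Sum over $i$ and use Lemma~\ref{L:den}.
\end{proof}

\begin{lemma}[Close Pairs]\label{L:pair}
The following statements hold.
\begin{enumerate}
\item[(a)] Whp every interval of length $1/\nu$ contains at most $C\log s$ points, and every interval of length $s^{-\eta}/\nu$ contains at most $k_1$ points, for a constant $k_1$.
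\item[(b)] For $1/\nu\le h\le R/\log s$ and $d>0$, the expected number of $j\ge1$ with $t_{j+1}\le h$ and $t_{j+1}-t_j\le d$ is at most $C\nu^3hd^2$.
\item[(c)] Fix $\delta\in(0,1)$. Suppose $h\le R/(2\log s)$, $\nu d\le1$ and $\nu^3hd^2\to\infty$. Whp $[h,(1+\delta)h]$ contains at least $c\nu^3hd^2$ disjoint pairs $t_j,t_{j+1}$ with gap at most $d$, each with its midpoint at least $s^{-\eta}/\nu$ from all other points.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{L:rep} with $h=R/2$, whp $\max_i\Pi_i\le s^C$. If one of the intervals in (a) contains $k$ points, then some $\Pi_i$ is at least $2^{(k-1)/2}$ or $s^{\eta(k-1)}$, respectively. This proves (a).

For the rest, condition on the midpoint $m=(t_j+t_{j+1})/2$ and on the other points. The gap $x=t_{j+1}-t_j$ has density proportional to $x\,\phi(x)e^q$ on an interval $(0,x_{\max})$, where
\[
\phi(x)=\prod_p\Big(1-\frac{x^2}{4(m-p)^2}\Big).
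\]
Here $p$ runs over $\pm t_l$ for $0\le l\le s$, $l\ne j,j+1$, and over $\pm1$ with multiplicity $n'/2$. The function $\phi$ is decreasing, and $q$ varies by $O(1)$ for $x\le C/\nu$.

For (b), let $m\le h$ and put $\Gamma=\nu^2+\sum_p(m-p)^{-2}$. On $(0,\Gamma^{-1/2})$ we have $\phi\ge3/4$. So the conditional probability of $x\le d$ is at most $C\Gamma d^2$. Arrange the numbers $\nu^{-2}(t_j-t_l)^{-2}$, $l\ne j$, as $u_1\ge u_2\ge\cdots$. Since $|m-t_l|\ge\frac12\max\{x,|t_j-t_l|\}$,
\[
\Gamma\le C\nu^2\Big(1+\sum_{k\ge2}u_k\Big)\le C\nu^2\prod_{k\ge1}(1+u_{2k})\le C\nu^2\Pi_j .
\]
Lemma~\ref{L:rep} now gives (b).

For (c), consider indices $j$ divisible by three. The intervals $[t_{j-1},t_{j+2}]$ have disjoint interiors. Call $j$ good if this interval lies in $[h,(1+\delta)h]$, has length at most $C/\nu$, and has both endpoints at least $s^{-\eta}/\nu$ from the midpoint of the pair. By Lemma~\ref{L:den}, whp at least $c\nu h$ indices meet the first two conditions. By Lemma~\ref{L:rep}, the expected number of them that fail the third is at most $Cs^{-\eta}\nu h$.

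Goodness depends only on the midpoints and the unpaired points. Given these and all other gaps, a good gap is at most $d$ with probability at least $c(\nu d)^2$, because $\phi$ decreases and $x_{\max}\le C/\nu$. The number of such gaps therefore dominates a binomial variable with mean $c\nu^3hd^2\to\infty$.
\end{proof}

We turn to the perturbation $E$. Write $K=(E-E^\T)/2$.

\begin{lemma}[Blocks of the Perturbation]\label{L:haar}
Fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] For fixed index sets, $\Pr\big(\|E_{JJ'}\|>\theta(C\sqrt{|J|+|J'|}+x)\big)\le2e^{-cx^2}$. Hence whp
\begin{equation}\label{blocks}
\|E_{JJ'}\|\le\theta\log s\,\sqrt{\max\{|J|,|J'|\}}\quad\text{for all index intervals }J,J' .
\end{equation}
\item[(b)] If $|J|$ is bounded and $0\le x\le\log s$, then $\Pr(\|K_{JJ}\|\ge x\theta)\le Ce^{-(1-\delta)x^2/2}$.
\item[(c)] Fix $M\le\sqrt s$ disjoint index pairs and $1\le x\le\log s$. With probability at least $1-\exp(-cMe^{-(1+\delta)x^2/2})$, one of these pairs $J$ satisfies
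\begin{equation}\label{skew}
\|K_{JJ}\|\ge x\theta,\qquad \|(E-K)_{JJ}\|\le C_1\theta,
\end{equation}
where $C_1$ does not depend on $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
For unit vectors $u,v$, the variable $u^\T Ev$ has mean zero because $\tr E_0=0$. It is $C\theta\sqrt s$-Lipschitz in $O$, and its law is unchanged if $O$ is uniform on $SO(s)$. Fact (F2) and a net give (a).

For (b), take $u\perp v$. The mean square of $\|K_0Ov\|$ is $\theta^2s$. By (F2), this norm is at most $(1+\delta/8)\theta\sqrt s$ except with probability $2e^{-cs}$. Given $Ov$, the number $u^\T Kv$ is this norm times one coordinate of a uniform unit vector in $\mathbb R^{s-1}$. That coordinate exceeds $a\ge0$ with probability at most $e^{-(s-1)a^2/2}$. A sufficiently fine finite net proves (b).

For (c), reveal the columns of $O$ one pair at a time. The next two columns $u,u'$ are uniform in a subspace of codimension at most $2\sqrt s$. Let $Q$ and $K'$ be the compressions to this subspace of the symmetric and skew parts of $E_0$. Then
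\[
\|K'\|_F=(1+o(1))\theta s,\qquad \tr Q=O(\theta s),\qquad \tr(QK')=0 .
\]
For a uniform unit vector $u$ in dimension $d$, a form $u^\T Fu$ has mean $\tr F/d$ and variance at most $C\|F\|^2/d$. Put $v=K'u/\|K'u\|$. By Chebyshev's inequality, with probability at least $1/2$ we have $\|K'u\|=(1+o(1))\theta\sqrt s$, and both $u^\T Qu$ and $v^\T Qu$ are $O(\theta)$.

Write $u'=\xi v+\sqrt{1-\xi^2}\,u''$, where $u''\perp u,v$ is uniform and independent of $\xi$. With probability at least $1/2$, the products of $Qu''$ with $u$, $v$ and $u''$ are all $O(\theta)$. If also $|\xi|\sqrt s\le3\log s$, the second bound in \eqref{skew} follows. On this range the density of $\xi\sqrt s$ is $1+o(1)$ times the standard normal density. Since $\|K_{JJ}\|=|\xi|\,\|K'u\|$, each pair succeeds with conditional probability at least $ce^{-(1+\delta)x^2/2}$.
\end{proof}

The last lemma is deterministic. It shows that large non-real roots of \eqref{pencil} require close pairs, and that close pairs produce such roots. For $\omega\ne0$, write $r=|\omega|^{-1/2}$ and $D=\omega\Lambda-\Id$. The diagonal entries of $D$ satisfy
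\begin{equation}\label{Di}
|D_i|\ge\max\{|t_i-r|/r,\ |\sin\arg\omega|\}.
\end{equation}

\begin{lemma}[Localization Property]\label{L:loc}
Assume \eqref{blocks} and the event in Lemma~\ref{L:pair}(a).
\begin{enumerate}
\item[(a)] Let $\omega$ be a non-real root of \eqref{pencil} with $\nu r\theta\le s^{-3\eta}$. There is an index $j$ such that, with $J=\{i:|i-j|\le k_1\}$ and $m_j=1+\|E_{JJ}\|/\theta$,
\[
\tan|\arg\omega|\le(1+o(1))\|K_{JJ}\|+o(\theta),
\]
and both $t_j$ and a neighboring point lie within $Cm_j\theta r$ of $r$.
\item[(b)] There is a constant $C_2$ with the following property. Let $J=\{j,j+1\}$ be a pair as in Lemma~\ref{L:pair}(c), with $d=\theta h$ and $4\nu h\theta\le s^{-3\eta}$. If \eqref{skew} holds with $x\ge C_2$, then \eqref{pencil} has a root with
\[
|\omega|=(1+o(1))t_j^{-2},\qquad (1-o(1))(x-C_2)\theta\le|\arg\omega|=o(1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
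Suppose $\nu r\theta\le s^{-3\eta}$. Let $J$ have bounded size and contain $J_0=\{i:|t_i-r|\le s^{-\eta}/(2\nu)\}$. By \eqref{Di} and Lemma~\ref{L:pair}(a),
$\sum_{i\notin J}|D_i|^{-1}\le C\nu r s^\eta\log s$. Let $F$ be any matrix with entries at most $\theta\log s$ in modulus, and let $(D-F)v=0$. Then $|D_iv_i|\le\theta\log s\,\|v\|_1$, so
\begin{equation}\label{loc}
\|v_{J^c}\|_1\le s^{-\eta}\|v\|_1,\qquad \|(D-F)_{JJ}v_J\|=o(\theta)\|v_J\| .
\end{equation}

For (a), take $F=E$ and $v\ne0$. By \eqref{loc}, $J_0$ is non-empty. Choose $j\in J_0$ minimizing $|D_j|$. The set $J$ in the statement contains $J_0$. Normalize $\|v_J\|=1$. Then \eqref{loc} gives
\[
\omega\sum_{i\in J}t_i^2|v_i|^2=1+v_J^*E_{JJ}v_J+o(\theta),\qquad \|(Dv)_J\|\le m_j\theta .
\]
The first relation bounds $\arg\omega$. The second gives $|D_j|\le2m_j\theta$.

Suppose that $|D_i|\ge C'm_j\theta$ for all other $i\in J$, with $C'$ large. Then coordinate $j$ carries at least nine tenths of $\|v\|_1$. Taking $F=E^\T$, the same holds for a left null vector $u$. With both vectors scaled to unit $\ell_1$ norm,
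$|u^*(\Id+E)v|\ge0.8-\theta\log s>0$. On the other hand,
\[
\omega\,u^*\Lambda v=u^*(\Id+E)v=\bar\omega\,u^*\Lambda v ,
\]
which is impossible for non-real $\omega$. So a second index has $|D_i|<C'm_j\theta$, and \eqref{Di} completes (a).

For (b), write $\omega t_j^2=1+\theta\xi$ with $|\xi|\le2\log s$. Then $r$ lies within $o(s^{-\eta}/\nu)$ of the midpoint of the pair, so $J_0\subseteq J$. Deform $E$ linearly into $K_{JJ}$ padded with zeros, and at the same time move $t_{j+1}$ to $t_j$. Estimate \eqref{loc} holds along the whole deformation, and
\[
(D-F)_{JJ}=\theta\xi\,\Id-K_{JJ}+O(\theta),
\]
with a constant independent of $x$. The matrix $K_{JJ}/\theta$ is normal, with eigenvalues $\pm\mathrm ix'$ where $x\le x'\le\log s$. For large $C_2$, \eqref{loc} therefore excludes roots on the circle $|\xi-\mathrm ix'|=C_2$. At the end of the deformation, the center is a root. By the argument principle, the circle encloses a root at the start as well.
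\end{proof}

The main results can now be assembled.

\begin{theorem}[Sharp Threshold for Independent Features]\label{T:ind}
Suppose the features are independent.
\begin{enumerate}
\item[(a)] If $s/n^{2/3}\to0$, then whp SIAD is stable at the oracle estimator for every $\beta\ge0$, including $\beta=0$.
\item[(b)] If $s/n^{2/3}\to\infty$, then
\[
\frac{16\,n\,\beta_c}{\log(s^{3/2}/n)}\longrightarrow1\quad\text{in probability.}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Here $\nu\theta^2\le s^{-4\eta}$ and $\nu^3\theta^5\asymp N$. Work on the events assumed in Lemma~\ref{L:loc}, and fix a small $\delta>0$.

\emph{Location of unstable eigenvalues.} Let $\zeta=\alpha\omega$ be an eigenvalue with $H_0(\zeta)\le0$. Since $\zeta_1\ge cn/s$ and $\zeta_2^2\ge\zeta_1-3/4$, we have $|\sin\arg\omega|\ge r/2$. Group the indices into blocks $J_k=\{i:kr^2\le t_i-r<(k+1)r^2\}$, $k\in\mathbb Z$. Each block has at most $C(1+\nu r^2)\log s$ elements, and \eqref{Di} gives $|D_i|\ge r(1+|k|)/4$ on $J_k$. A null vector therefore satisfies
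\[
\|v_{J_k}\|\le\frac4{r(1+|k|)}\sum_l\|E_{J_kJ_l}\|\,\|v_{J_l}\| .
\]
Sum over the at most $s$ non-empty blocks and use \eqref{blocks}. This gives
\[
1\le C(\log s)^{5/2}\big(\theta/r+\theta\sqrt\nu\big).
\]
Hence $r\le\theta\log^3s$, and Lemma~\ref{L:loc}(a) applies. For its index $j$ we obtain $r\le4m_j\theta$. So $t_j$ and a neighboring point lie below $Cm_j\theta$, their gap is at most $Cm_j^2\theta^2$, and $m_j\le C\log s$. Call an index with these three properties \emph{critical}.

\emph{Counting critical indices.} The matrix $E$ is independent of $t$. Split according to $k=\lceil m_j\rceil$ and use Lemmas~\ref{L:pair}(b) and \ref{L:haar}(a),(b). For $0\le x\le\log s$, the expected number of critical indices with $\|K_{JJ}\|\ge x\theta$ is at most
\begin{equation}\label{count}
C\nu^3\theta^5\sum_{k\ge1}k^5\min\big\{e^{-ck^2},\,e^{-(1-\delta)x^2/2}\big\}\le CNe^{-(1-2\delta)x^2/2}.
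\end{equation}
If $N\to0$, take $x=0$. Whp there is no critical index, so $H_0(\zeta)>0$ for every eigenvalue. This proves (a).

\emph{Upper bound in (b).} Take $x=(1+2\delta)\sqrt{2\log N}$, so that \eqref{count} tends to zero. Whp every eigenvalue with $H_0(\zeta)\le0$ then has $|\zeta_2|/\zeta_1\le(1+o(1))x\theta$. Since $(1+2\beta\zeta_1)^2\ge8\beta\zeta_1$,
\[
H_\beta(\zeta)\ge8\beta\zeta_1(\zeta_1-3/4)-\zeta_2^2 .
\]
Therefore
\[
\beta_c\le(1+o(1))\frac{x^2\theta^2}8=(1+o(1))(1+2\delta)^2\,\frac{\log N}{16n}.
\]

\emph{Lower bound in (b).} Take $x=(1-\delta)\sqrt{2\log N}$, $h=x\theta/2$ and $d=\theta h$. Then $\nu^3hd^2\asymp x^3N$. By Lemma~\ref{L:pair}(c), whp there are at least $M=\lceil N\rceil\le\sqrt s$ close pairs in $[h,(1+\delta)h]$. Since $Me^{-(1+\delta)x^2/2}\to\infty$, Lemma~\ref{L:haar}(c), applied given $t$, shows that whp one of them satisfies \eqref{skew}.

Lemma~\ref{L:loc}(b) now gives an eigenvalue with $\zeta_1=(1+o(1))t_j^{-2}$ and $|\zeta_2|/\zeta_1\ge(2-o(1))h$. By \eqref{H}, $H_\beta(\zeta)<0$ whenever
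\begin{equation}\label{unst}
\big(\zeta_1^{-1/2}+2\beta\zeta_1^{1/2}\big)^2<(1-\beta-4\beta^2\zeta_1)\,\zeta_2^2/\zeta_1^2 .
\end{equation}
Take $\beta=(1-3\delta)h^2/2$. The left side is at most $(2-2\delta+o(1))^2h^2$, and the right side is at least $(4-o(1))h^2$. Hence
\[
\beta_c\ge(1-o(1))(1-3\delta)(1-\delta)^2\,\frac{\log N}{16n}.
\]
Since $\delta$ is arbitrary, (b) follows.
\end{proof}

With correlated features, the asymmetry of the coordinate sweep does not shrink as $n$ grows, and the stable phase at $\beta=0$ disappears.

\begin{theorem}[Correlated Features]\label{T:cor}
Suppose the features are correlated. For every fixed $\eta'>0$, whp
\[
\frac{s^{-\eta'}}{\sqrt{ns}}\le\beta_c\le C\sqrt{\frac sn}.
\]
\end{theorem}
\begin{proof}
We have $H_\beta(\zeta)\ge4\beta^2\zeta_1^2(\zeta_1-3/4)-\zeta_2^2$. The upper bound follows from $\zeta_1\ge cn/s$ and $|\zeta_2|\le C\zeta_1$.

For the lower bound, choose $\eta<\eta'/4$, and take $h=s^{1/2-4\eta}/\nu$ and $d=\theta h$. Then
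\[
\nu h\theta\asymp s^{-4\eta},\qquad \nu^3hd^2\asymp s^{1/2-12\eta}\to\infty,\qquad h=o(\theta).
\]
Apply Lemmas~\ref{L:pair}(c), \ref{L:haar}(c) and \ref{L:loc}(b) with $x=2C_2$. Whp there is an eigenvalue with $\zeta_1\asymp h^{-2}$ and $|\zeta_2|/\zeta_1\ge c\theta$. It satisfies \eqref{unst} for $\beta=c'\theta h\asymp s^{-4\eta}/\nu$, if $c'$ is small.
\end{proof}

Local instability still allows an orbit to land exactly on the stable subspace. This needs to be excluded separately, because thresholding makes the iteration non-invertible. The last theorem does so for a constant penalty.

\begin{theorem}[Failure of Conventional ADMM]\label{T:fail}
Run conventional ADMM with a deterministic penalty $\sigma$ from a deterministic starting point, such as zero. Consider the event that the hypotheses of Lemma~\ref{L:crit} hold, $\sigma\min_p\|X_p\|^2>n\varrho$, and $\beta_c>0$. Almost surely on this event, $w^{(k)}$ does not converge to $\hat w$.

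If $\sigma\ge2\varrho$ and $\log P=o(n)$, this event holds whp in the settings of Theorem~\ref{T:ind}(b) and Theorem~\ref{T:cor}.
\end{theorem}
\begin{proof}
Suppose $w^{(k)}\to\hat w$. The vector $-\Psi^{(k+1)}$ is the projection of $-\Psi^{(k)}+\sigma(y-Xw^{(k+1)})$ onto $[\tau-1,\tau]^n$. So $\Psi^{(k)}_{I^c}=\hat\Psi_{I^c}$ eventually, $\Psi^{(k+1)}-\Psi^{(k)}\to0$, and $z^{(k)}\to\hat z$. The optimality conditions on $S$ give $G^\T\Psi^{(k)}\to0$, and hence $\Psi^{(k)}\to\hat\Psi$.

The iteration thus eventually follows \eqref{lin} with $\beta=0$. Its matrix $M$ has an eigenvalue outside the unit disk. For some $k$, the error $e=(v,u)$ therefore lies in a proper invariant subspace, and
\begin{equation}\label{kry}
\det[e,Me,\dots,M^{2s-1}e]=0 .
\end{equation}

Fix $k$, the set $I$, the signs of $\hat z$, and the branch used in every scalar update up to iteration $k$. There are countably many choices. For each choice, $e$ and $M$ have entries in the field $\mathbb R(X,y)$ of rational functions of the data. Moreover $e\ne0$ in this field. Indeed, $\hat w_S=G_I^{-1}y_I$ has a pole along $\det G_I=0$, whereas the denominator of $w^{(k)}$ is a product of polynomials that each involve only one column of $X$.

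It remains to show that the characteristic polynomial of $M$ is irreducible over this field. Every non-zero vector is then cyclic, so \eqref{kry} holds only on a null set of data. After the substitution in Lemma~\ref{L:crit}, the polynomial becomes
\[
\det[4T+\phi(\xi)W_I]/\det W_I,\qquad \phi(\xi)=(\xi+3)(\xi-1).
\]
It is monic over the integrally closed ring $\mathbb R[X,y,1/\det G_I]$. Any monic factors have coefficients in that ring, so a factorization survives every substitution that makes $G_I$ a constant invertible matrix.

Choose $G_I$ so that $W_I$ is tridiagonal with entries $(-1,2,-1)$. Any symmetric matrix $Q$ equals $Z^\T Z$, where $Z$ stacks $\frac12(Q+\Id)$ and $\frac{\mathrm i}2(Q-\Id)$. Since $n\ge3s$ for large $s$, we can choose $G_{I^c}$ over $\mathbb C[x]$ so that $T$ is the identity plus one entry $x$ in position $(s,1)$. The determinant becomes
\[
\det[4\,\Id+\phi(\xi)W_I]+4x\,\phi(\xi)^{s-1}.
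\]
This has degree one in $x$. Its two coefficients are coprime, since the first equals $4^s$ at the zeros of $\phi$. It is therefore irreducible in $\mathbb C[\xi,x]$, as required.

The final claim follows from Theorems~\ref{T:ind} and \ref{T:cor}, because $\min_p\|X_p\|^2>n/2$ whp.
\end{proof}

\begin{remark}
The stability statements are local. They do not replace descent conditions that apply from arbitrary starting points, and they do not concern other stationary points. With an increasing penalty, the instability is that of the scaled state $e_k$. It does not rule out that $w^{(k)}$ approaches $\hat w$ while the multipliers keep oscillating.
\end{remark}

\section{Conclusions}\label{S:con}
On Gaussian designs, SIAD needs only a vanishing amount of smoothing for local stability, but that amount is often positive. With independent features it is zero for $s\ll n^{2/3}$ and asymptotic to $\log(s^{3/2}/n)/(16n)$ for $s\gg n^{2/3}$. With correlated features it is positive as soon as the support grows. The instability is caused by the coordinate sweep, and the curvature of the penalty plays no part in it. The results are asymptotic, and no simulations or finite-sample calibration are offered. The probability of stability when $s\asymp n^{2/3}$, and the exact dependence of $\beta_c$ on $s$ for correlated features, remain open.

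\end{document}
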